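# A short proof of posterior consistency for conditional mutual information

Claude

*Autonomous unpublished manuscript*

## Summary

Evidence against the independence of $Y$ and $X$ given $Z$ can be summarized by the posterior distribution of an empirical conditional mutual information. Kunihama and Dunson proved that this posterior concentrates at the true value under Kullback–Leibler support and four Glivenko–Cantelli conditions. We give a short, self-contained proof based on one factorization and the Cauchy–Schwarz inequality. No consistency theorem for the density is needed, and the marginal densities enter only through the fact that they integrate to one. As a result, three of the four Glivenko–Cantelli conditions can be deleted. For variable selection among $p$ predictors, one such condition replaces $2p+2$.

*Some key words:* Conditional independence; Glivenko–Cantelli class; Mutual information; Posterior consistency; Variable selection.

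## 1. Introduction

A basic statistical question is whether predictors $X$ carry information about a response $Y$ once covariates $Z$ are known. Kunihama & Dunson (2016) address it by placing a single nonparametric prior on the joint density and computing an empirical conditional mutual information from each posterior draw. Their Theorem 1 states that the resulting posterior is consistent. Other nonparametric Bayes approaches to the question include Saad & Mansinghka (2016) and Teymur & Filippi (2019).

The only proof of that theorem known to us is the original one. It (i) establishes posterior consistency in Kullback–Leibler divergence, by an argument of A. Norets, (ii) bounds the estimation error by nine terms, (iii) applies uniform laws of large numbers to the joint density and to three marginals, and (iv) compares each marginal divergence with the joint divergence through the chain rule. The separate treatment of the marginals accounts for most of these terms and for three of the hypotheses.

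In density estimation, Walker & Hjort (2001) obtain Hellinger consistency by splitting the likelihood ratio into two square roots, bounding one by its maximum and the other in expectation. Bariletto & Walker (2025, 2026) develop this idea further. Those results do not cover the present problem, since mutual information is not continuous in Hellinger distance and the functional of interest depends on the data.

In this article, we show that the same splitting can be applied directly to the error in conditional mutual information. The reason is an identity, (A1) below, which regroups the joint and marginal densities into a product of two probability densities. This identity and Markov's inequality replace steps (ii) and (iv) and the three marginal laws in (iii). Of step (i), only the usual lower bound on the posterior denominator remains. That bound goes back to Schwartz (1965), and we obtain it as Norets does. The square-root splitting is due to Walker and Hjort. Our contribution is the identity and its use here.

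## 2. Inference on conditional independence

### 2.1. Conditional mutual information

Let $f(y,x,z)$ be a probability density with respect to a product $\xi$ of $\sigma$-finite measures on arbitrary spaces. Its marginal and conditional densities are indicated by their arguments. A conditional density is set to zero where the conditioning marginal is zero or infinite. For a probability measure $P$, define

$$
r_f(y,x,z)=\frac{f(y,x,z)f(z)}{f(y,z)f(x,z)},\qquad \zeta(f,P)=\int\log r_f\,dP .
$$

If the true distribution $P_0$ has density $f_0$, its conditional mutual information is $\zeta_0=\zeta(f_0,P_0)$, which vanishes exactly when $Y\perp X\mid Z$. We take $\zeta_0$ to be finite. This is implicit in the original theorem, whose conclusion concerns the distance from $\zeta_0$.

### 2.2. Empirical Bayes estimation

The data $D_n$ are $n$ independent draws $(y_i,x_i,z_i)$ from $P_0$, with empirical measure $P_n$. The prior $\Pi$ gives probability one to a set $\mathcal F$ of densities, and $f(y,x,z)$ is, as usual, jointly measurable in $f$ and $(y,x,z)$. The posterior is

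$$
\Pi(A\mid D_n)=\frac{\int_A R_n\,d\Pi}{\int_{\mathcal F} R_n\,d\Pi},\qquad
R_n(f)=\prod_{i=1}^n\frac{f(y_i,x_i,z_i)}{f_0(y_i,x_i,z_i)},
$$

and inference on $\zeta_0$ uses the induced distribution of $\zeta(f,P_n)$.

Write $KL(f_0,f)=\int\log(f_0/f)\,dP_0\ge 0$. A class $\mathcal H$ of $P_0$-integrable functions is $P_0$-Glivenko–Cantelli if $\sup_{h\in\mathcal H}|\int h\,dP_n-\int h\,dP_0|\to0$ almost surely.

### 2.3. Theoretic support

The following result has the conclusion of Theorem 1 of Kunihama & Dunson (2016) under a subset of its hypotheses.

**Theorem 1.** *Assume that*

*(a) $\Pi\{f: KL(f_0,f)<\eta\}>0$ for every $\eta>0$;*

*(b) the class of functions $\log\{f_0(y,x,z)/f(y,x,z)\}$, $f\in\mathcal F$, is $P_0$-Glivenko–Cantelli.*

*Then, for every $\epsilon>0$,*

$$
\Pi\{|\zeta(f,P_n)-\zeta_0|<\epsilon\mid D_n\}\to1\quad\text{almost surely }P_0^\infty .
$$

The Appendix contains the whole proof. Zeros of the densities cause no difficulty. By (b), $KL(f_0,f)$ is finite for each $f\in\mathcal F$, so $f$ and its marginals are positive and finite $P_0$-almost surely. By Fubini's theorem, $\zeta(f,P_n)$ is then almost surely well defined for $\Pi$-almost every $f$.

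The original theorem also assumes the analogues of (b) for $f(y,z)$, $f(x,z)$ and $f(z)$. These do not follow from (a) and (b), so Theorem 1 is strictly more general. For example, let $X$ be constant, $y\in\{0,1\}$ and $z\in[0,1)$, and put

$$
f_0(y,z)=1(y=0),\qquad f_S(y,z)=\tfrac12\,1(y=0)+1(y=1,\ z\in S),
$$

where $S$ ranges over the finite unions of dyadic intervals of total length $1/2$. Let $\Pi$ be concentrated on these countably many densities, with positive mass on each. Then (a) holds, and so does (b), since every joint log ratio is constant on $\{y=0\}$. However, any finite sample misses some $S$, and for this $S$ the empirical and true means of $\log\{f_0(z)/f_S(z)\}$ differ by $(\log3)/2$.

### 2.4. Variable selection

Now let $f$ be the joint density of a response $Y$ and predictors $X_1,\ldots,X_p$, and let $X_{-j}$ collect the predictors other than $X_j$. Write $\zeta_j(f,P_n)$ and $\zeta_{0,j}<\infty$ for the quantities above, computed for the triple $(Y,X_j,X_{-j})$. Theorem 2 of Kunihama & Dunson (2016) gives simultaneous consistency under $2p+2$ Glivenko–Cantelli conditions. One of them suffices.

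**Theorem 2.** *If (a) and (b) hold for the joint density of $(Y,X_1,\ldots,X_p)$, then, for every $\epsilon>0$,*

$$
\Pi\Big\{\max_{1\le j\le p}|\zeta_j(f,P_n)-\zeta_{0,j}|<\epsilon\ \Big|\ D_n\Big\}\to1\quad\text{almost surely }P_0^\infty .
$$

Indeed, (a) and (b) do not depend on how the coordinates are grouped, so Theorem 1 applies for each $j$, and a union bound gives the result.

## Appendix

### Proof of Theorem 1

For any two densities $f$ and $g$, the definition of $r_f$ gives, $\xi$-almost everywhere on $\{fg>0\}$,

$$
fg\,\frac{r_f}{r_g}
=\big\{g(x,z)\,f(y\mid x,z)\big\}\,\big\{f(z)\,g(y\mid z)\,f(x\mid y,z)\big\}.
\tag{A1}
$$

Each factor in braces has integral at most one: integrate the first over $y$ and then $(x,z)$, and the second over $x$, $y$ and $z$ in turn. By the Cauchy–Schwarz inequality, $\int_{fg>0}(fg\,r_f/r_g)^{1/2}\,d\xi\le1$. Apply this to the pairs $(f,f_0)$ and $(f_0,f)$, and put $\Delta_n(f)=\zeta(f,P_n)-\zeta(f_0,P_n)$. By independence, for each $f\in\mathcal F$ and either sign,

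$$
E\big(R_n^{1/2}e^{\pm n\Delta_n/2}\big)
=\Big\{\int_{ff_0>0}(ff_0)^{1/2}\,(r_f/r_{f_0})^{\pm1/2}\,d\xi\Big\}^n\le1,
\tag{A2}
$$

where $E$ is expectation under $P_0^\infty$.

Let $\eta=\epsilon/16$, $A_n=\{f\in\mathcal F:|\Delta_n(f)|\ge8\eta\}$ and $I_n=\int_{A_n}R_n^{1/2}\,d\Pi$. On $A_n$ we have $e^{n\Delta_n/2}+e^{-n\Delta_n/2}\ge e^{4n\eta}$, so (A2) and Tonelli's theorem give $E(I_n)\le2e^{-4n\eta}$. Thus $\sum_n e^{3n\eta}I_n$ has finite expectation, and $e^{3n\eta}I_n\to0$ almost surely.

By (b), almost surely for all large $n$, we have $|n^{-1}\log R_n(f)+KL(f_0,f)|\le\eta$ for every $f\in\mathcal F$. Then $R_n^{1/2}\le e^{n\eta}$ on $\mathcal F$, and $R_n\ge e^{-2n\eta}$ on $B=\{f\in\mathcal F:KL(f_0,f)<\eta\}$. Since $\Pi(B)>0$ by (a),

$$
\Pi(A_n\mid D_n)\le\frac{e^{n\eta}I_n}{e^{-2n\eta}\,\Pi(B)}\to0\quad\text{almost surely.}
$$

Outside $A_n$ we have $|\zeta(f,P_n)-\zeta(f_0,P_n)|<\epsilon/2$, and $\zeta(f_0,P_n)\to\zeta_0$ almost surely by the strong law of large numbers. The theorem follows. $\square$

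## References

Bariletto, N. & Walker, S. G. (2025). On a necessary condition for posterior inconsistency. arXiv:2510.18126.

Bariletto, N. & Walker, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389.

Kunihama, T. & Dunson, D. B. (2016). Nonparametric Bayes inference on conditional independence. *Biometrika* **103**, 35–47. Theorem numbers and the description of the proof refer to arXiv:1404.1429, whose supplementary material reproduces Norets's unpublished 2012 argument.

Saad, F. & Mansinghka, V. (2016). Detecting dependencies in sparse, multivariate databases using probabilistic programming and non-parametric Bayes. arXiv:1611.01708.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrscheinlichkeitstheorie verw. Geb.* **4**, 10–26.

Teymur, O. & Filippi, S. (2019). A Bayesian nonparametric test for conditional independence. arXiv:1910.11219.

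Walker, S. G. & Hjort, N. L. (2001). On Bayesian consistency. *J. R. Statist. Soc.* B **63**, 811–821.
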